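# Bayes Optimal Hyperplanes without Tail Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Tong and Koller's theorem that the Bayes optimal hyperplane for a Gaussian Parzen Windows density approaches the maximal margin hyperplane as the smoothing parameter vanishes. The proof counts the mistakes that a classifier makes when the whole training set is shifted, and rescales the kernel to have height one at the larger of the two margins being compared. The difference between the two errors is then at least a positive constant minus a term that tends to zero. No Gaussian integral is evaluated, and no rate of decay is needed. The same inequality gives the uniform version of the theorem, its extension to general decision boundaries and, under a necessary proviso about ties, its extension to non-separable data.

## Introduction

We give a short proof of the main theorem of (Tong & Koller 2000). That theorem concerns the density obtained by placing a Gaussian of width $\sigma$ on each instance of a linearly separable training set. It says that the maximal margin hyperplane, and no other, has a lower probability of error than each of its competitors once $\sigma$ is small.

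Tong and Koller sketch the reason: the error of a hyperplane with margin $m$ is governed by a term exponential in $-m^2/(2\sigma^2)$. The shortest completion of this sketch that we know has three analytic steps.

1. Integrate out the directions parallel to the hyperplane. This writes the error in terms of the normal tail function $Q$, as in (Chapelle *et al.* 2001).
2. Trap the error between $Q(m/\sigma)/n$ and $Q(m/\sigma)$, where $n$ is the number of instances.
3. Estimate the two tails to show that $Q(M/\sigma)/Q(m/\sigma)\to0$ when $m<M$.

Uniqueness of the maximal margin hyperplane then finishes the proof. The closest later work follows this pattern. Rosset, Zhu, and Hastie (2003) treat general loss functions and take a ratio condition like step 3 as their hypothesis. Pavlidis, Hofmeyr, and Tasoulis (2016, Lemma 3) carry out the three steps for a different objective, the density *on* a hyperplane, in which an explicit exponential replaces $Q$. Step 1 needs a flat boundary, and Tong and Koller describe their omitted proof for curved boundaries as more involved.

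We replace all three steps by one inequality and one use of dominated convergence. Neither error is estimated on its own, and the shape of the boundary plays no part. The theorem for general classifiers therefore needs no further argument. We keep the uniqueness step and prove it in full.

The ingredients are classical. Dividing an exponential integrand by its value at a chosen level is the basic device of Laplace's method (de Bruijn 1958), familiar from the proof that $L^p$ norms tend to the supremum norm. Reading the Parzen error as an error under input noise is the viewpoint of vicinal risk minimization (Chapelle *et al.* 2001), and Ford *et al.* (2019) relate error under noise to the distance from the nearest mistake. Uniqueness is well known (Vapnik 1982), and we prove it by the usual averaging argument. Our contribution is the way these are combined, in Lemma 6.

## General Framework

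The training instances are $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$, with labels $y_j\in\{+1,-1\}$. Both labels occur. We write $B_r$ for the open Euclidean ball of radius $r$ about the origin.

**Definition 1** *A* classifier *$h$ consists of disjoint measurable decision regions $H_{+1}$ and $H_{-1}$ that cover $\mathbb R^d$ up to a null set. It is a* hyperplane *if $H_{\pm1}=\{\mathbf x:\pm f(\mathbf x)>0\}$ for some $f(\mathbf x)=\mathbf w\cdot\mathbf x+b$ with $\|\mathbf w\|=1$.*

With maximum likelihood class priors, the Parzen Windows estimate $P_\sigma$ gives every kernel weight $1/n$. Thus $P_\sigma$ is the distribution of $(\mathbf x_j+\mathbf z,\,y_j)$, where $j$ is uniform and $\mathbf z$ is an independent centered Gaussian with covariance $\sigma^2I$.

**Definition 2** *The* estimated Bayes error *$\mathit{error}_\sigma(h)$ is the probability that $h$ mislabels a sample from $P_\sigma$. A hyperplane that minimizes it is* Bayes optimal. *We say that $g$* beats *$h$ if there is an $S>0$ such that $\mathit{error}_\sigma(g)<\mathit{error}_\sigma(h)$ for all $0<\sigma<S$.*

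Both the error and the margin can be read off a single counting function.

**Definition 3** *The number of mistakes that $h$ makes when the training set is shifted by $\mathbf z$ is*
$$N_h(\mathbf z)=\#\{j:\mathbf x_j+\mathbf z\in H_{-y_j}\}.$$

In this notation, Definition 2 reads
$$\mathit{error}_\sigma(h)=\frac{1}{n(2\pi\sigma^2)^{d/2}}\int N_h(\mathbf z)\,e^{-\|\mathbf z\|^2/(2\sigma^2)}\,d\mathbf z. \tag{1}$$

**Definition 4** *The* margin *of $h$ is $\mathit{margin}(h)=\inf\{\|\mathbf z\|:N_h(\mathbf z)>0\}$.*

This is the least distance from an instance to the region of the opposite label, as in Tong and Koller's Definition 8. It is finite, because both labels occur and at least one region is nonempty. For a hyperplane that classifies the training set correctly it is the ordinary margin $\min_j y_jf(\mathbf x_j)$. For any other hyperplane it is zero.

## Shifted Data and Maximal Margin Hyperplanes

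We first prove the main theorem and its uniform version. We then turn to general classifiers and to non-separable data.

### Linearly separable data

Suppose that some hyperplane classifies the training set correctly, and let $\mathcal H$ be the set of all that do. (Everything in this subsection also holds, with the same proofs, if $\mathcal H$ is the set of all hyperplanes.)

**Theorem 5** (Tong & Koller 2000, Theorem 5) *For $h^*\in\mathcal H$, these two conditions are equivalent:*

- *$h^*$ beats every other member of $\mathcal H$.*
- *No member of $\mathcal H$ has a larger margin than $h^*$.*

The idea is that multiplying the kernel by a positive constant does not change which of two errors is larger. We choose the constant so that the kernel equals one at distance $r$. However small $\sigma$ becomes, a mistake inside $B_r$ then costs at least one, while the total cost of all mistakes outside $B_r$ disappears.

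**Lemma 6** *Let $r,v>0$. Suppose that $N_h\ge N_g$ almost everywhere in $B_r$, with strict inequality on a subset of $B_r$ of volume at least $v$. Then $g$ beats $h$, with a threshold $S$ that depends only on $n,d,r,v$.*

**Proof.** Put $\phi_\sigma(\mathbf z)=e^{(r^2-\|\mathbf z\|^2)/(2\sigma^2)}$. The counts are integers between $0$ and $n$, and $\phi_\sigma\ge1$ on $B_r$, so
$$\int (N_h-N_g)\,\phi_\sigma\,d\mathbf z\;\ge\; v-n\int_{\|\mathbf z\|>r}\phi_\sigma\,d\mathbf z. \tag{2}$$
By (1), the left side is a positive multiple of $\mathit{error}_\sigma(h)-\mathit{error}_\sigma(g)$. Where $\|\mathbf z\|>r$, the integrable functions $\phi_\sigma$ decrease pointwise to zero as $\sigma\downarrow0$. By dominated convergence, the right side, which involves neither $g$ nor $h$, tends to $v>0$. ∎

**Proof of Theorem 5.** *(a) A larger margin beats a smaller one.* Let $\mathit{margin}(h)<\mathit{margin}(g)=r$. Then $N_g=0$ on $B_r$, while $\{\mathbf z\in B_r:N_h(\mathbf z)>0\}$ is nonempty. This set is open because the regions of $h$ are open, so it has positive volume. By Lemma 6, $g$ beats $h$.

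*(b) At most one hyperplane has maximal margin.* Suppose that $f\ne f'$, with unit normals $\mathbf w$ and $\mathbf w'$, both have margin $M>0$. Their average $\bar f$ satisfies $y_j\bar f(\mathbf x_j)\ge M$ for every $j$.

- If $\mathbf w\neq\mathbf w'$, the normal of $\bar f$ has length less than one. It is nonzero because $\bar f$ takes both signs. Normalizing $\bar f$ gives a margin greater than $M$.
- If $\mathbf w=\mathbf w'$, then $f$ and $f'$ differ at every point, so all $n$ inequalities are strict. Now $\bar f$ itself has margin greater than $M$.

In either case $M$ is not maximal.

If $h^*$ has maximal margin, then every other member of $\mathcal H$ has a smaller margin by (b), and $h^*$ beats it by (a). Otherwise some $h\in\mathcal H$ has a larger margin. It beats $h^*$ by (a), so $h^*$ does not beat it. ∎

To conclude that the Bayes optimal hyperplanes converge, we need one threshold that serves for many competitors. By Lemma 6, it is enough to find one volume $v$ that serves for all of them.

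**Corollary 7** (Tong & Koller 2000, Corollary 6) *Let $h^*$ have the maximal margin $M$, and let $\delta>0$. Then $h^*$ beats all hyperplanes of margin less than $M-\delta$, with a single threshold $S$.*

**Proof.** Such a hyperplane misclassifies some $\mathbf x_j+\mathbf z_0$ with $\|\mathbf z_0\|<M-\delta$. The shifts under which it misclassifies instance $j$ form a half-space containing $\mathbf z_0$. They therefore cover at least half of the ball of radius $\delta$ about $\mathbf z_0$. That ball lies in $B_M$, where $N_{h^*}=0$. Apply Lemma 6 with $r=M$ and $v=\frac12\mathrm{vol}(B_\delta)$. ∎

Convergence now follows by compactness. For $c>0$, the pairs $(\mathbf w,b)$ of margin at least $c$ form a compact set $K_c$, since the presence of both labels bounds $b$. The margin is continuous in $(\mathbf w,b)$, so $h^*$ exists. The error is also continuous, by dominated convergence, so it attains a minimum on $K_{M/2}$. For small $\sigma$, Corollary 7 shows that this minimum is global, so a Bayes optimal hyperplane $h^*_\sigma$ exists. For any choice of $h^*_\sigma$, the corollary also gives $\mathit{margin}(h^*_\sigma)\to M$. By (b), the only possible limit point in $K_{M/2}$ is $h^*$. Hence $h^*_\sigma\to h^*$, both in margin and in the parameters $(\mathbf w,b)$.

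### General classifiers

Part (a) used no property of hyperplanes except that their decision regions are open. This is exactly Tong and Koller's hypothesis for general classifiers.

**Theorem 8** (Tong & Koller 2000, Theorem 9) *Let $\mathcal H$ be any set of classifiers with open decision regions. For $h^*\in\mathcal H$, these two conditions are equivalent:*

- *$h^*$ beats every member of $\mathcal H$ whose margin differs from its own.*
- *No member of $\mathcal H$ has a larger margin than $h^*$.*

**Proof.** By (a), $h^*$ beats each member with a smaller margin and is beaten by each member with a larger one. ∎

The kernel can be varied too. Take any norm, any $p>0$, and a kernel proportional to $e^{-\|\mathbf z\|^p/\sigma^p}$. Measure balls and margins in that norm. The proofs of Lemma 6 and Theorem 8 go through with $\phi_\sigma(\mathbf z)=e^{(r^p-\|\mathbf z\|^p)/\sigma^p}$.

### Data that are not linearly separable

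Lemma 6 does not require either classifier to be free of mistakes. Consider the hyperplanes that pass through no instance, and let $k$ be the least number of training errors among them. Call those with exactly $k$ errors *minimal*, and write $\mathit{gap}(h)=\min_j|f(\mathbf x_j)|$. Say that $h$ *has a tie* if $f(\mathbf x_i)=f(\mathbf x_j)$ for two instances with opposite labels.

**Corollary 9** *Let $g$ and $h$ be minimal, with $\mathit{gap}(h)<\mathit{gap}(g)$. If $h$ has no tie, then $g$ beats $h$.*

**Proof.** Put $r=\mathit{gap}(g)$, so that $N_g=k$ on $B_r$. Shifting the data by $\mathbf z$ amounts to shifting $h$ by $-\mathbf z$. Hence $N_h(\mathbf z)\ge k$ whenever no shifted instance lies on $h$, which is the case for almost every $\mathbf z$.

Let $\mathbf x_i$ be an instance nearest to $h$, and let $\mathbf z_0$ be a shift along the normal that carries it just across. If the overshoot is small enough, then $\mathbf z_0\in B_r$, no instance lands on $h$, and the instances that cross are exactly those with $f(\mathbf x_j)=f(\mathbf x_i)$. These share a label, so the number of mistakes changes. It cannot fall below $k$, so $N_h>k$ at $\mathbf z_0$, and hence on a neighborhood of $\mathbf z_0$. Lemma 6 applies. ∎

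This is the comparison made in Tong and Koller's Corollary 10, with a proviso about ties added. The proviso cannot simply be dropped. On the real line, place negative instances at $-3$ and $1$, and positive instances at $1$ and $3$. The classifiers $h=\mathrm{sign}(x)$ and $g=\mathrm{sign}(x+1)$ are both minimal, with $k=1$. Their gaps are $1$ and $2$, whether or not the misclassified instance is counted. Almost everywhere on $(-3,3)$ we have $N_h=1\le N_g$, and $N_g=2$ on $(2,3)$. By Lemma 6, $h$ beats $g$ despite its smaller gap.

## Conclusions and future work

We have derived the connection between Parzen Windows and maximal margins from the single inequality (2). Its positive term does not depend on $\sigma$, and its negative term does not depend on the classifiers. Each comparison above therefore comes down to finding, inside a ball, a set of shifts of positive volume on which one classifier makes more mistakes than the other.

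The theorems ask only that a threshold $S$ exist, and we have not tried to make it large. Ours depends on the dimension, whereas for hyperplanes the route through $Q$ gives one that does not. It would be interesting to know which families of curved boundaries also admit a threshold independent of the dimension.

## References

Chapelle, O.; Weston, J.; Bottou, L.; and Vapnik, V. 2001. Vicinal risk minimization. In *Advances in Neural Information Processing Systems 13*.

de Bruijn, N. G. 1958. *Asymptotic Methods in Analysis*. North-Holland.

Ford, N.; Gilmer, J.; Carlini, N.; and Cubuk, D. 2019. Adversarial examples are a natural consequence of test error in noise. arXiv:1901.10513.

Pavlidis, N. G.; Hofmeyr, D. P.; and Tasoulis, S. K. 2016. Minimum density hyperplanes. *Journal of Machine Learning Research* 17. arXiv:1507.04201.

Rosset, S.; Zhu, J.; and Hastie, T. 2003. Margin maximizing loss functions. In *Advances in Neural Information Processing Systems 16*.

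Tong, S., and Koller, D. 2000. Restricted Bayes optimal classifiers. In *Proc. AAAI*.

Vapnik, V. 1982. *Estimation of Dependences Based on Empirical Data*. Springer Verlag.
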